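\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\defi}{\stackrel{\triangle}{=}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hy}{\hat{y}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\hg}{\hat{g}}

\begin{document}
\title{A Second State Variable Can Make the Transient of an Adaptive Convex Mixture Polylogarithmic:\\ A Deterministic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the trade-off between the transient and the steady-state errors of a convex mixture of two filters depends on the number of state variables in the mixing rule. We allow every continuous, time-invariant recursion that leaves its state unchanged when the two filters agree. For all bounded signals and on every time window, its squared error must be within $\epsilon$ per sample, plus a transient $B$, of that of the best convex combination for the window. With one state variable, the best possible transient is $\Theta(1/\epsilon)$, so that no choice of link function, error nonlinearity or normalization improves the order attained by gradient descent. With two state variables it is $O(\ln^2(1/\epsilon))$. With three it is $\Theta(\ln(1/\epsilon))$, which no deterministic causal rule can improve, whatever its memory. The results hold for individual sequences, without statistical assumptions. The two- and three-variable recursions are explicit, but their state spaces have exponentially many pieces, and they serve to establish the limits rather than as practical designs.
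\end{abstract}

\section{Introduction}
\label{sec:introduction}
An adaptive filter with a large step size converges quickly, and one with a small step size has a low steady-state error. A standard way to obtain both is to run two filters in parallel and to adapt a convex combination of their outputs \cite{convex,kozat}. However, the mixing rule is itself an adaptive filter, and it faces the same conflict. Donmez, Tunc and Kozat \cite{donmez} made this precise for arbitrary bounded signals. For the sigmoid rule of \cite{convex}, with its weight confined to an interior interval, they bounded the accumulated squared error by that of the best convex combination, times a factor proportional to $1+2\epsilon$, plus a transient $O(1/\epsilon)$. The bound holds on every time window \cite{ozkan}. They also showed that their method of proof cannot directly give a better rate. This leaves open whether the order $1/\epsilon$ is due to the proof, to the sigmoid, or to the small memory of the rule.

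Two lines of work bear on this question. Variable step-size rules \cite{kwong,mathews} add a few state variables to a gradient recursion, and are analyzed under statistical models. Online learning algorithms achieve logarithmic transients for individual sequences, but keep a growing number of learners. Over $n$ samples, the method of \cite{hazan} has excess error $O(\ln n)$ on every window with $n$ learners, or $O(\ln^2 n)$ with $O(\ln n)$ learners; see \cite{gyorgy,zhang} for related results. The method of \cite{lu} uses $O(\ln\ln n)$ learners, at the price of a small power of the window length. At the other extreme, \cite{dar} relates the steady-state error of a finite-state predictor to its number of states. None of these works determines what a continuous recursion with a fixed number of real variables can achieve.

We answer this question for continuous, time-invariant recursions that do not move when the two filters agree. The order $1/\epsilon$ is unavoidable for every such rule with one state variable. A second variable reduces it exponentially, and with a third the rule is, up to a constant factor, as good as any deterministic algorithm.

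Continuity is what makes the count meaningful, since otherwise the digits of one number could store anything. It is also the main obstacle. A continuous system cannot make a discrete decision in bounded time, because some inputs keep it undecided for arbitrarily long \cite{marino,lamport}, and a deterministic guarantee must cover those inputs. Our main device is a continuous switch that remains undecided only while it correctly predicts the sign of the next gradient. The mixture bets on this prediction, and the gain pays for the delay. The other ingredients are known: the fixed-share update \cite{herbster}, exponential weights on quadratic surrogate losses \cite{metagrad}, the removal of outward gradients at a constraint \cite{cutkosky}, and bets that grow exponentially from a negligible stake \cite{kapralov}.

Section~\ref{sec:problem_description} defines the class of mixtures and the performance measure. Section~\ref{sec:deterministic_analysis} states the theorem, constructs the recursions, and gives the lower bounds as two lemmas. Section~\ref{sec:conclusion} lists what remains open.

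\section{Problem Description}
\label{sec:problem_description}
A desired signal $y(t)$ and the outputs $\hy_1(t)$, $\hy_2(t)$ of two constituent filters are arbitrary sequences in $[-Y,Y]$, where $Y$ is known. The mixture outputs
\[
\hy(t)=\lambda(t)\hy_1(t)+(1-\lambda(t))\hy_2(t),\qquad 0\le\lambda(t)\le 1,
\]
with error $e(t)=y(t)-\hy(t)$. A \emph{recursive mixture with $k$ state variables} consists of a set $\cX\subset\mathbb{R}^k$, an initial state $\xi(1)\in\cX$, and continuous maps $G:\cX\to[0,1]$ and $F:\cX\times[-Y,Y]^3\to\cX$, with
\begin{equation}
\lambda(t)=G(\xi(t)),\qquad \xi(t+1)=F\big(\xi(t),y(t),\hy_1(t),\hy_2(t)\big). \label{eq:rec}
\end{equation}
When the two filters agree, every weight gives the same error, and we require
\begin{equation}
F(\xi,y,\hy_1,\hy_2)=\xi\quad\text{if }\hy_1=\hy_2. \label{eq:idle}
\end{equation}
The clipped sigmoid rule of \cite{convex,donmez} is of this form with $k=1$. So are the projected and the exponentiated gradient rules with constant step size.

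For a window $I$ of consecutive times, let $L_I(\hy,y)\defi\sum_{t\in I}(y(t)-\hy(t))^2$, and let $\hy_\beta(t)\defi\beta\hy_1(t)+(1-\beta)\hy_2(t)$. We say that a rule \emph{achieves} $(\epsilon,B)$ if
\begin{equation}
L_I(\hy,y)-\min_{\beta\in[0,1]}L_I(\hy_\beta,y)\le Y^2\big(\epsilon|I|+B\big) \label{eq:goal}
\end{equation}
for all signals and all windows. Here $\epsilon$ is the steady-state excess error and $B$ is the transient, which is paid again whenever the best weight changes. Since $L_I(\hy_\beta,y)\le4Y^2|I|$, a multiplicative bound $L_I(\hy,y)\le(1+\epsilon)\min_\beta L_I(\hy_\beta,y)+BY^2$ implies that $(4\epsilon,B)$ is achieved. Our lower bounds therefore cover that form as well.

Let $B_k(\epsilon)$ be the infimum of the $B$ for which some recursive mixture with $k$ state variables achieves $(\epsilon,B)$. It is nonincreasing in $k$. We write $[z]_a^b$ for $z$ clipped to $[a,b]$, and $z_+=\max\{z,0\}$. All constants hidden in $O(\cdot)$ are absolute.

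\section{A Deterministic Analysis}
\label{sec:deterministic_analysis}
We first state the trade-off for every $k$ and prove the upper bounds. The lower bounds follow as two lemmas.\\

\noindent
{\bf Theorem:} There are absolute constants $c,C,\epsilon_0>0$ such that, for the recursive mixtures \eqref{eq:rec}--\eqref{eq:idle} and all $0<\epsilon\le\epsilon_0$,
\begin{align}
c/\epsilon&\le B_1(\epsilon)\le 16/\epsilon, \label{eq:one}\\
c\ln(1/\epsilon)&\le B_2(\epsilon)\le C\ln^2(1/\epsilon), \label{eq:two}\\
c\ln(1/\epsilon)&\le B_k(\epsilon)\le C\ln(1/\epsilon),\qquad k\ge3. \label{eq:three}
\end{align}
The upper bounds are attained with a compact $\cX$ and from every initial state. The logarithmic lower bound holds for every deterministic causal rule.\\

The theorem can also be read in terms of a window length. A rule with excess error at most $BY^2$ on all windows of length at most $n$ achieves $(B/n,B)$. Conversely, \eqref{eq:goal} bounds this excess by $(\epsilon n+B)Y^2$. Hence the best worst-case excess error on such windows, in units of $Y^2$, is $\Theta(\sqrt n)$ with one state variable, $O(\ln^2n)$ with two, and $\Theta(\ln n)$ with three or more.

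The upper bounds do not depend on infinite precision. Suppose that each new state is replaced by any state of $\cX$ within distance $\delta$. By uniform continuity, for small enough $\delta=\delta(\epsilon)>0$, the loss over at most $\lceil(B+1)/\epsilon\rceil$ steps differs by at most $Y^2$ from that of the exact recursion started at the same state. Splitting a window into such pieces shows that the perturbed rule achieves $(2\epsilon,B+1)$.\\

\noindent
{\bf Proof:} The lower bounds are Lemmas 1 and 2 below. For the upper bounds, fix a small $h>0$ with $1/h$ an integer. Our constructions have steady-state error $O(h)$, and we take $h$ to be of the order of a small multiple of $\epsilon$. We omit the time index when no confusion can arise.

\medskip\noindent
\emph{Step 1: Reduction to a scalar input.}
Let $\Delta=\hy_1-\hy_2$, $g_0=e\Delta/(4Y^2)\in[-1,1]$ and $z=g_0(\beta-\lambda)$. Since $e^2\le4Y^2$,
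\begin{equation}
(y-\hy)^2-(y-\hy_\beta)^2=2e\Delta(\beta-\lambda)-\Delta^2(\beta-\lambda)^2\le8Y^2\Big(z-\frac{z^2}{2}\Big). \label{eq:lin}
\end{equation}
For $k=1$, take $\lambda(t+1)=[\lambda(t)+\mu g_0(t)]_0^1$. Telescoping $(\beta-\lambda(t))^2$ gives $\sum_Iz\le1/(2\mu)+\mu|I|/2$, and $\mu=\epsilon/4$ gives the upper bound in \eqref{eq:one}.

For $k=2,3$, define
\[
\psi(z)\defi z-z^2/40,\qquad \psi_0(z)\defi z-z^2/80 .
\]
Both are increasing and $2$-Lipschitz on $[-20,20]$. We construct a compact $\cX\subset\mathbb{R}^k$ and continuous maps $w:\cX\to[-5,6]$ and $T:\cX\times[-1,1]\to\cX$, with $T(\xi,0)=\xi$, such that every trajectory $\xi(t+1)=T(\xi(t),g(t))$ satisfies
\begin{equation}
\sum_{t\in I}\psi\big(g(t)(\beta-w(\xi(t)))\big)\le O(D)+O(h)|I| \label{eq:inner}
\end{equation}
for all $\beta\in[0,1]\cap h\mathbb{Z}$. Here $D=O(\ln^2(1/h))$ for $k=2$, and $D=O(\ln(1/h))$ for $k=3$.

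To see that this suffices, let $\lambda=[w]_0^1$ and feed $T$ with
\[
g=\begin{cases}g_0,& g_0(w-\lambda)\le0,\\ g_0\,(1-|w-\lambda|/h)_+,&\text{otherwise.}\end{cases}
\]
This is continuous in $(w,g_0)$ and vanishes when $\Delta=0$, so it defines a recursive mixture. In the first case, $g(\beta-w)\ge z$. In the second, $z\le0$ and $|g(w-\lambda)|\le h$, so $g(\beta-w)\ge z-h$. Thus \eqref{eq:lin} is at most $8Y^2[\psi(g(\beta-w))+2h]$. Rounding $\beta$ to the grid costs $O(h)Y^2$ per sample, and \eqref{eq:goal} follows from \eqref{eq:inner}. From now on, we fix $\beta$ in the grid.

\medskip\noindent
\emph{Step 2: A switch that pays for its indecision.}
The switch has a position $x\in[0,1]$, and is \emph{decided} if $x\in\{0,1\}$. Define the continuous functions
\begin{gather*}
\theta(g)=\min\{1,|g|/h\},\qquad \chi(x)=\min\{1,8x,8-8x\},\\
K(x,g)=(1-\theta(g))\,x+\theta(g)\,[4x-3/2-\sgn g]_0^1 .
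\end{gather*}
The input $g$ moves the switch to $K(x,g)$. Decided positions are fixed. Positions $x\le1/8$ move toward $0$ and positions $x\ge7/8$ move toward $1$, so that $\chi(K(x,g))\le\chi(x)$. An input $g\ge h$ leaves the switch undecided only if $5/8<x<7/8$, and an input $g\le-h$ does so only if $1/8<x<3/8$. Hence
\begin{equation}
|g|\ge h\ \text{ and }\ 0<K(x,g)<1\quad\Longrightarrow\quad\chi(x)=1\ \text{ and }\ [8x-4]_{-1}^{1}=\sgn g. \label{eq:predict}
\end{equation}

Given a base weight $w_0\in[-1,2]$ and a stake $a\in[0,1]$, we set
\begin{equation}
p=a\chi(x),\qquad w=w_0+4p\,[8x-4]_{-1}^{1},\qquad \tg=(1-p)\big(g-[g]_{-h}^{h}\big). \label{eq:bet}
\end{equation}
The rest of the recursion sees only $\tg$. In particular, it waits when $p=1$. We claim that if the next value $p'$ of $p$ satisfies
\begin{equation}
p'\le \exp(|g|/10)\,a\,\chi(K(x,g))+h, \label{eq:stake}
\end{equation}
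then
\begin{equation}
\psi\big(g(\beta-w)\big)+7(p'-p)\le\psi_0\big(\tg(\beta-w_0)\big)+O(h). \label{eq:switch}
\end{equation}

If $|g|<h$, then the terms with $\psi$ and $\psi_0$ are $O(h)$, and $p'\le p+O(h)$. Suppose that $|g|\ge h$. Write $g(\beta-w)=z_0+d$, where $z_0=(1-p)g(\beta-w_0)=\tg(\beta-w_0)+O(h)$ and
\[
d=pg\big(\beta-w_0-4[8x-4]_{-1}^1\big),\qquad |d|\le6p|g| .
\]
Since $(z_0+d)^2\ge z_0^2/2-d^2$ and $d^2/40\le p|g|$, we have $\psi(z_0+d)\le\psi_0(z_0)+d+p|g|$. If $K(x,g)$ is decided, then $p'\le h$ and $d+p|g|\le7p$, which gives \eqref{eq:switch}. Otherwise, \eqref{eq:predict} gives $p=a$ and $d\le-2p|g|$, while
\[
7(p'-p)\le7\big(\exp(|g|/10)-1\big)p+7h\le p|g|+7h .
\]
This again gives \eqref{eq:switch}.

\medskip\noindent
\emph{Step 3: Returning to the start.}
In both constructions the state records its past by climbing a finite tree, and it must eventually return to the root continuously. We treat this part once.

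Call the last coordinate of $\mathbb{R}^k$ the height. The \emph{body} is a compact polyhedron. Its lowest level contains a point $o$, and its highest level is a finite union of disjoint segments, each with a coordinate $r\in[-R,R]$. Join these segments to a common apex above them. This gives triangles with coordinates $(r,\tau)$, where $\tau=0$ is the base and $\tau=1$ is the apex. Join the apex to $o$ by a polygonal arc that passes around the outside, with coordinate $\tau\in[1,2]$. Let $\cX$ be the union of the body, the triangles and the arc. A state is \emph{regular} if it lies in the body, or in a triangle with $\tau\le1/2$.

Steps 4 and 5 provide a continuous update $T_0$ on the union of the body and the triangles, a continuous $w$ on the regular states, and a potential $P$ on the regular states. The potential depends on $\beta$ and need not be continuous. They have the following properties.
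\begin{itemize}
\item[(a)] $T_0(\xi,0)=\xi$ for all $\xi$, $T_0(o,g)=o$ for $|g|\le h$, and $T_0$ fixes the apex.
\item[(b)] At least $h^{-2}$ steps are needed to reach a triangle from $o$.
\item[(c)] $P$ does not depend on $\tau$, and $\sup P-\inf P\le D$, where $1\le D\le1/h$.
\item[(d)] If $\xi$ and $\xi'=T_0(\xi,g)$ are regular, then $\psi(g(\beta-w(\xi)))+P(\xi')-P(\xi)\le O(h)$.
\end{itemize}

Extend $w$ continuously to $\cX$ with values in $[-5,6]$. Let $\Gamma_g$ be the identity on the body, and elsewhere let it replace $\tau$ by
\[
\min\big\{2,\ \tau+2\theta(g)[4\tau-1]_0^1\big\},
\]
keeping $r$ as long as $\tau<1$. On the body and the triangles, put $T(\xi,g)=\Gamma_g(T_0(\xi,g))$. On the arc, put $T(\xi,g)=\Gamma_g(\xi)$ for $|g|\le h$, and $T(\xi,g)=T_0(o,(\tau-1)g)$ for $|g|\ge h$. By (a) and (b), these formulas agree at $|g|=h$, at the apex and at $o$. Hence $T$ is continuous, and $T(\xi,0)=\xi$.

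Call the steps that take $\tau$ above $1/2$ and then bring the state back to the body a \emph{return}. Once $\tau>1/2$, any input with $|g|\ge h$ completes the return. A return therefore has at most two steps with $|g|\ge h$, each adding $O(1)$ to the sum in \eqref{eq:inner}. Its other steps add $O(h)$ each. A return ends within one step of $o$, so by (b) a window $I$ meets $O(1+h^2|I|)$ returns. Between returns, $\Gamma_g$ does not change $P$, and (d) telescopes. Since $h^2D\le h$, this proves \eqref{eq:inner}.

\medskip\noindent
\emph{Step 4: Two state variables.}
One coordinate, $r$, accumulates the input. When $|r|$ is large, it is drained in units of $h$, and the sign of each unit is recorded by climbing a binary tree. A climb that is under way must be finished or undone before $r$ changes sign. The switch makes this decision while $r$ crosses the middle of its range.

Let $r_0=1+10\ln(1/h)$, $R=r_0+4+4\ln(1+1/h)$ and $N=2h^{-3}$. For each word $\sigma$ of signs with length $|\sigma|\le N$, take a segment $r\in[-R,R]$. For $|\sigma|<N$ and $s=\pm1$, take a strip
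\[
\{(x,r):0\le x\le1,\ 1\le sr\le R\},
\]
glued to the segment $\sigma$ at $x=0$ and to the segment $\sigma s$ at $x=1$. This is the body, and $o$ is the midpoint of the segment of the empty word. To place it in the plane, let $c_\sigma=R\sum_i\sigma_i2^{N-i+1}$, and map the segments and the strips by
\[
r\mapsto(c_\sigma+r,\ |\sigma|),\qquad (x,r)\mapsto\big((1-x)c_\sigma+xc_{\sigma s}+r,\ |\sigma|+x\big).
\]
Centers of distinct words of length $i$ are at least $2^{N-i+2}R$ apart. The two strips above a word of length $i$ lie on opposite sides of its center, within distance $(2^{N-i}+1)R<2^{N-i+1}R$. Hence the map is an embedding. The \emph{label} of a point is $\sigma$ if it lies on the segment $\sigma$, on a strip above that segment with $x<1$, or in the triangle above that segment. On segments and triangles the switch is taken to be decided.

Let $\gamma=1/160$, $\eta=\gamma/(2R+6)$ and $\alpha=\eta h^2$. To each word we attach a distribution $\pi_\sigma$ on $[0,1]\cap h\mathbb{Z}$, with mean $m_\sigma$ and variance $v_\sigma$. The empty word has the uniform distribution $\pi_\emptyset$, and
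\[
\pi_{\sigma s}(b)=(1-\alpha)\pi_\sigma(b)\big(1+\eta hf_{\sigma,s}(b)\big)+\alpha\pi_\emptyset(b),\qquad
f_{\sigma,s}(b)=s(b-m_\sigma)-\gamma\big[(b-m_\sigma)^2-v_\sigma\big].
\]
This is a distribution, since $|f_{\sigma,s}|\le2$ and $f_{\sigma,s}$ has mean zero under $\pi_\sigma$. Its covariance with $b$ is at most $2v_\sigma$ in absolute value. With $H_\sigma\defi-\eta^{-1}\ln\pi_\sigma(\beta)$, we get
\begin{equation}
H_{\sigma s}-H_\sigma\le-hf_{\sigma,s}(\beta)+O(h^2),\qquad |m_{\sigma s}-m_\sigma|\le2\eta hv_\sigma+\alpha. \label{eq:micro}
\end{equation}
Moreover, $0\le H_\sigma\le O(\ln^2(1/h))$, since $\pi_\sigma\ge\alpha\pi_\emptyset$.

For real $r$, define
\[
a(r)=\exp\big(-(|r|-1)_+/10\big),\qquad \phi(r)=h\big(\exp((|r|-r_0-4)_+/4)-1\big)\sgn r .
\]
Then $a(r)\le h$ for $|r|\ge r_0$, and $\phi(\pm R)=\pm1$. We use \eqref{eq:bet} with the stake $a(r)$ and with $w_0=\bar m+\phi(r)$, where $\bar m=(1-x)m_\sigma+xm_{\sigma s}$ on a strip and $\bar m=m_\sigma$ elsewhere. The update $T_0$ has two parts.
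\begin{itemize}
\item[(i)] Replace $x$ by $K(x,g)$, and $r$ by $r_1=[r+\tg]_{-R}^{R}$.
\item[(ii)] Let $s=\sgn r_1$ and $\ell=\tg^2\,[\,|r_1|-r_0-1]_0^1$. Replace $r_1$ by $r'=r_1-s\ell$, and climb a height $\ell/h$ through the strips of sign $s$. Any part of the climb beyond the body is added to $\tau$, stopping at $\tau=1$.
\end{itemize}

Part (i) does not leave the state space. If $|g|<h$, then $r$ does not move. If the new $x$ is decided, the point is on a segment or a triangle, where every $r_1$ is allowed. Otherwise $p=a(r)$ by \eqref{eq:predict}, so $|\tg|\le1-a(r)\le(|r|-1)/10$ and the point stays in its strip. Part (i) is continuous on each closed piece, and the definitions agree where pieces meet. Part (ii) acts only where $|r_1|>r_0+1$, and $\ell$ tends to zero at the boundary of this region. Hence $T_0$ is continuous. Property (a) is immediate, and (b) holds because one step raises the height by at most $1+1/h$.

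At a point with label $\sigma$, let
\[
P=H_\sigma+Q_{m_\sigma}(r)+7p,\qquad Q_m(r)\defi\int_0^r\phi(u)\,du-(\beta-m)r .
\]
Then (c) holds with $D=O(\ln^2(1/h))$. It remains to prove (d). Condition \eqref{eq:stake} holds, since $a(r_1)\le\exp(|g|/10)a(r)$, and since $\ell>0$ implies $|r'|\ge r_0$ and $p'\le h$. So we may use \eqref{eq:switch}.

Write $m=m_\sigma$ and $\phi=\phi(r)$. Since $\bar m=m+O(h)$ and $(\beta-m-\phi)^2\ge(\beta-m)^2/2-|\phi|$,
\begin{equation}
\psi_0\big(\tg(\beta-w_0)\big)\le\tg(\beta-m-\phi)-\gamma\tg^2(\beta-m)^2+\tg^2|\phi|/80+O(h). \label{eq:p1}
\end{equation}
The function $|\phi(\cdot)|+h$ changes by a factor of at most $\exp(d/4)$ over a distance $d$, and the slope of $\phi(\cdot)$ is at most a quarter of this function. Clipping does not increase $Q_m$, because $|\phi(\cdot)|\ge1\ge|\beta-m|$ outside $[-R,R]$. Therefore
\begin{equation}
Q_m(r_1)-Q_m(r)\le-\tg(\beta-m-\phi)+\tg^2(|\phi|+h)/6 . \label{eq:p2}
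\end{equation}
Next,
\begin{equation}
Q_m(r')-Q_m(r_1)\le s\ell(\beta-m)-\tg^2|\phi|/2+h. \label{eq:p3}
\end{equation}
Indeed, part (ii) never increases the integral in $Q_m$, which settles the case $\phi=0$. If $\phi\ne0$, then $|r|>r_0+4$ and $\ell=\tg^2$. All points between $r'$ and $r_1$ are within distance $2$ of $r$, so $|\phi(\cdot)|\ge|\phi|/2-h$ there.

Put $A(m)=s(\beta-m)-\gamma(\beta-m)^2$. Adding \eqref{eq:p1}--\eqref{eq:p3} and using $\ell\le\tg^2$ yields
\begin{equation}
\psi_0\big(\tg(\beta-w_0)\big)+Q_m(r')-Q_m(r)\le\ell A(m)+O(h). \label{eq:analog}
\end{equation}

The new label $\sigma'$ is $\sigma$ followed by $j$ copies of $s$, where $|jh-\ell|\le h$. This includes a letter appended by part (i), since a point that starts in a strip has $|r|\ge1>|\tg|$ and keeps its sign. Let $\Lambda$ be $h$ times the sum of the $j$ variances used in these updates. By \eqref{eq:micro}, all the means from $m_\sigma$ to $m_{\sigma'}$ are within $d=2\eta\Lambda+j\alpha$ of $m$. The function $A$ is $(1+2\gamma)$-Lipschitz on $[0,1]$ and $jh\le2$, so \eqref{eq:micro} gives
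\[
H_{\sigma'}-H_\sigma\le-\ell A(m)+3d-\gamma\Lambda+O(h),\qquad Q_{m_{\sigma'}}(r')-Q_m(r')\le Rd .
\]
By the choice of $\eta$ and $\alpha$, $(R+3)d=\gamma\Lambda+O(h)$. Adding these two bounds to \eqref{eq:analog} and \eqref{eq:switch} proves (d), and hence the upper bound in \eqref{eq:two}.

\medskip\noindent
\emph{Step 5: Three state variables.}
The extra logarithm in Step 4 comes from the small rate $\eta$. A third variable allows a constant rate. It is a clock $q$ that divides the input into blocks of equal energy. While $r$ accumulates the current block, the switch rounds the total $u$ of the previous block, so that this coordinate can be used again.

We now let $\eta=1/80$, $M=3+10\ln(1+1/h)$, $N=h^{-2}$ and $R=\lceil C_0\ln(1/h)\rceil$, where $C_0$ is a large absolute constant. Words are over the alphabet $[-R,R]\cap h\mathbb{Z}$. For each word $\sigma$ with $|\sigma|<N$, take the cell
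\[
\{(q,u,r):\ |u|\le R,\ |r|\le R,\ 0\le q\le M-\chi(x)\},
\]
where the switch position $x$ is the fractional part of $u/h$. Thus $q=M$ is possible only if $u$ is a letter. We glue the cells by
\begin{equation}
(\sigma;\,M,u,r)=(\sigma u;\,0,r,0). \label{eq:glue}
\end{equation}
This is the body, and $o=(\emptyset;0,0,0)$. Its highest level consists of the segments $q=M$ of the last cells.

To place the body in $\mathbb{R}^3$, let $d_1,d_2,\dots$ be the letters of $\sigma$ followed by $u$ and $r$, let $\rho=h/(4R)$, and use the coordinates
\[
\Big(\sum_{i\ \mathrm{odd}}\rho^id_i,\ \ \sum_{i\ \mathrm{even}}\rho^id_i,\ \ |\sigma|M+q\Big).
\]
In each sum all digits but the last are multiples of $h$, and $2R\rho^2/(1-\rho^2)<h$. So the map is injective on the cells with a given $|\sigma|$. Cells with consecutive lengths meet exactly as in \eqref{eq:glue}.

Let $\pi_\emptyset$ be uniform on $[-1,2]\cap h\mathbb{Z}$. For distributions on this grid, define
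\[
(U_{r,q}\pi)(b)\propto\pi(b)\exp\big(\eta(br-\eta b^2q)\big),\qquad S\pi=(1-h)\pi+h\pi_\emptyset ,
\]
and let $\pi_{\sigma u}=SU_{u,M}\pi_\sigma$ for every real $u$. The distribution of the state $(\sigma;q,u,r)$ is $\pi=U_{r,q}\pi_{\sigma u}$. With $m$ its mean, we use \eqref{eq:bet} with
\[
w_0=m+\frac{hq}{M}\Big(\frac12-m\Big),\qquad a(q)=\min\big\{1,\ h\big(\exp((q-2)_+/10)-1\big)\big\}.
\]
Passing from left to right in \eqref{eq:glue} replaces $\pi$ by $S\pi$, and leaves $w_0$ and $p=0$ unchanged. Hence $w$ is continuous. In a triangle we use the values at its base.

Since $\pi_{\sigma u}(2)\ge h^2/4$, for $r\ge R-2$ we have
\[
\pi(\{b\le7/4\})\le4h^{-2}\exp\big(-\eta(R-2)/4+4\eta^2M\big)\le1/12
\]
when $C_0$ is large. Then $m\ge3/2$ and $w_0\ge5/4$. In the same way, $r\le-R+2$ implies $w_0\le-1/4$. Define
\[
\hg=\tg\,[5-4w_0]_0^1\ \text{ if }\tg\ge0,\qquad \hg=\tg\,[1+4w_0]_0^1\ \text{ if }\tg\le0 .
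\]
This reduces $|\tg|$ only when $\tg(\beta-w_0)\le0$, so
\begin{equation}
\psi_0\big(\tg(\beta-w_0)\big)\le\psi_0\big(\hg(\beta-w_0)\big). \label{eq:mask}
\end{equation}
The update $T_0$ again has two parts.
\begin{itemize}
\item[(i)] Move $u$ within its grid interval by replacing $x$ with $K(x,\min\{1,q\}g)$.
\item[(ii)] Move $(r,q)$ along a straight line by $(\delta_r,\delta_q)=(\hg+2\eta\hg^2w_0,\ \hg^2)$. If $q$ reaches $M$, apply \eqref{eq:glue} and make the rest of the move in the next cell. In a triangle, $r$ moves in the same way, and the remaining increment of $q$, divided by $h$, is added to $\tau$, stopping at $\tau=1$.
\end{itemize}

The increment $\delta_r$ has the sign of $\hg$, and $|\delta_r|\le2|\hg|$. By the definition of $\hg$, the bound $|r|\le R$ is therefore preserved. The bound on $q$ needs checking only if $q>1$ and the new $x$ is undecided. If $|g|<h$, then $q$ is unchanged and $\chi$ does not increase. If $|g|\ge h$, then \eqref{eq:predict} gives $q\le M-1$ and $p=a(q)$. Since $a(\cdot)$ is $1$-Lipschitz with $a(M-1)=1$, we get $\delta_q\le1-a(q)\le M-1-q$. So the update stays in the state space.

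It is also continuous. Part (i) does nothing at either side of \eqref{eq:glue}, where the values of $\hg$ and $w_0$ agree. The point at which a move is split depends continuously on the data when $\hg\ne0$, and the whole move tends to zero with $\hg$. Property (a) is immediate, and (b) holds because one step raises the height by at most $1$.

Let $P=-\eta^{-1}\ln\pi(\beta)+7p$, using the right side of \eqref{eq:glue} at glued points. Since $\pi(\beta)\ge h^2\exp(-O(R+M))$, property (c) holds with $D=O(\ln(1/h))$. Condition \eqref{eq:stake} holds as well. If $q\le1$, or if the move enters a new cell or a triangle, then $p'=0$. Otherwise, part (i) applies $K(x,g)$, and $a(q+\delta_q)\le\exp(|g|/10)a(q)+h$.

To prove (d), note that
\[
(U_{\delta_r,\delta_q}\pi)(b)=\frac{\pi(b)\exp\big(\eta\psi_0(\hg(b-w_0))\big)}{Z}
\]
for a normalizing constant $Z$. The inequality $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$ gives $\exp(\eta\psi_0(z))\le1+\eta z$ for $|z|\le3$. Hence $Z\le1+\eta\hg(m-w_0)=1+O(h)$.

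The actual new distribution $\pi'$ differs from $U_{\delta_r,\delta_q}\pi$ in at most three ways. Each lowers the probability of $\beta$ by a relative amount of at most $O(h)$.
\begin{itemize}
\item Part (i) changes $u$ by at most $h$, which changes every probability by a factor $1+O(h)$.
\item The map $S$ may be applied once during the move. It retains a fraction $1-h$ of each probability. It changes the subsequent normalizing constant by a factor $1+O(h)$, since the remaining multipliers lie between two positive constants.
\item The part of $\delta_q$ spent in a triangle is not applied to $\pi$. It is at most $h/2$, because the new state is regular.
\end{itemize}
Therefore
\[
\psi_0\big(\hg(\beta-w_0)\big)\le\eta^{-1}\big[\ln\pi'(\beta)-\ln\pi(\beta)\big]+O(h).
\]
Together with \eqref{eq:mask} and \eqref{eq:switch}, this proves (d), and hence the upper bound in \eqref{eq:three}. $\Box$\\

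The following lemma shows that no construction of this kind is possible on a line. A small steady-state error forces about $1/\epsilon$ places where the weight hardly responds to the input, and the state cannot pass over them without being stopped there.\\

\noindent
{\bf Lemma 1:} If a recursive mixture with one state variable achieves $(\epsilon,B)$ with $\epsilon\le1/120$, then $B\ge10^{-4}/\epsilon$.\\

\noindent
{\bf Proof:} By scaling, let $Y=1$. We use only the samples $(y,\hy_1,\hy_2)=\sqrt\omega\,(s,1,-1)$, with $s=\pm1$ and $\omega\in[0,1]$, and call a step \emph{full} if $\omega=1$. Let $\nu=2G-1$. Against $\beta=(1+u)/2$ with $|u|\le1/2$, the excess error of a step is
\[
\omega\big[(s-\nu)^2-(s-u)^2\big]=\omega(u-\nu)(2s-u-\nu).
\]
This is always at least $-4|u-\nu|$. It is at least $\omega|u-\nu|$ if $s(u-\nu)\ge0$, and we then call the step \emph{$u$-greedy}. The \emph{score} of a sequence of steps is its excess error minus $\epsilon$ times its length. By \eqref{eq:goal}, no score exceeds $B$.

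By continuity and \eqref{eq:idle}, the next state moves continuously from the current one as $\omega$ increases from $0$. So any step can be shortened to stop at any point that it would pass. In particular, the states reachable with these samples form an interval, and the one-step successors of $\xi$ form an interval $J(\xi)$ containing $\xi$. Call a reachable state $\xi$ a \emph{well of level $u$} if $|\nu-u|\le15\epsilon$ throughout $J(\xi)$. The wells of a given level form a relatively closed subset of the reachable interval.

At a state $\xi$ that is not a well of level $u$, define a \emph{$u$-move} as follows. If $|\nu(\xi)-u|>3\epsilon$, take one full $u$-greedy step. Otherwise, step to a point of $J(\xi)$ where $|\nu-u|>15\epsilon$, and then take one full $u$-greedy step. A complete move scores at least
\[
\min\{3\epsilon-\epsilon,\ 15\epsilon-12\epsilon-2\epsilon\}=\epsilon
\]
against $u$. A move that is cut short scores at least $-14\epsilon$.

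Let $n=\lfloor1/(120\epsilon)\rfloor$, and consider the $2n+1$ levels $60\epsilon i$ with $|i|\le n$. If $\xi$ is a well of one of these levels, then $J(\xi)$ contains no well of another. On each of the two closed half-lines starting at $\xi(1)$, take the nearest well of every level that has one there. Mark the $n$ nearest of these wells, or all of them if there are fewer. At most $2n$ levels have a marked well, so some level $u^*$ has none.

Starting from $\xi(1)$, play $u^*$-moves, with the following exception. Whenever the state is at, or would pass, a marked well whose level has not yet been used, stop at the first such well. Take one full $u^*$-greedy step, declare that level used, and begin a new move. This extra step stays in the interval $J$ of the well, so it passes no well of another level.

There are finitely many interruptions, and each complete move scores at least $\epsilon$. Since scores are bounded, the play must end at a well of level $u^*$. As $u^*$ is unmarked, $n$ marked wells of distinct levels lie between $\xi(1)$ and this well, and all of their levels have been used. For a used level $u$, the extra step and the interrupted move together score at least
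\[
|u-u^*|-15\epsilon-\epsilon-14\epsilon\ge|u-u^*|/2 .
\]
The absolute values of $n$ distinct nonzero integers sum to at least $n^2/4$. Hence $B\ge30\epsilon n^2/4$, and $n\ge1/(240\epsilon)$ gives the claim. $\Box$\\

Finally, a logarithmic transient remains even with unlimited memory. Lower bounds of this order are familiar in the study of regret on windows \cite{adamskiy}. We include a short proof for the present setting.\\

\noindent
{\bf Lemma 2:} If a deterministic causal rule achieves $(\epsilon,B)$ with $\epsilon<1/4$, then $B\ge(1/4-\epsilon)\log_2(1/(3\epsilon))$.\\

\noindent
{\bf Proof:} Let $Y=1$, $\hy_1=1$, $\hy_2=-1$ and $y=\pm1$. Against $\beta=1/2$, a sample adds $\hy^2-2y\hy-\epsilon$ to the score. The supremum of the scores of finite inputs is at most $B$. Choose an input whose score is within $\epsilon$ of this supremum, and continue it with $y=1$. Let $d_i$ be the distance from the supremum after $i$ further samples, so that $d_0\le\epsilon$, and let $\nu_i$ be the next output.

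The sample $y=-1$ cannot take the score above the supremum, so $2\nu_i\le d_i+\epsilon$. The sample $y=1$ therefore gives $d_{i+1}\le d_i+2\nu_i+\epsilon\le2(d_i+\epsilon)$. Hence $d_i+2\epsilon\le3\epsilon2^i$, and $\nu_i\le1/2$ for $0\le i\le\log_2(1/(3\epsilon))$. On each of these samples the rule has squared error at least $1/4$, while $\beta=1$ has none. Applying \eqref{eq:goal} to this window gives the claim. $\Box$

\section{Conclusion}
\label{sec:conclusion}
We related the transient of a convex mixture of two filters to the number of its state variables, for continuous, time-invariant rules that rest when the filters agree. The order $1/\epsilon$ found in \cite{donmez} is a limit of all such rules with one state variable. Two variables suffice for a polylogarithmic transient on every window and for all bounded signals, and three attain the optimal order. Several questions remain open. For two variables, our bounds differ by a factor of order $\ln(1/\epsilon)$. Our upper bounds have an additive steady-state term, and we have not proved their multiplicative counterparts. Finally, our state spaces have a number of pieces exponential in a power of $1/\epsilon$, and we do not know whether recursions given by short formulas can match them.

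\end{document}
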